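# When Can Logged Rollouts Measure a Detection Ceiling? Sample Complexity with No Bound on the Hidden State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The ceiling of an observable is the best AUROC that any failure detector can obtain from it. For sequences of $T$ symbols from an alphabet of size $K$, certifying a low ceiling can take exponentially many rollouts. We identify a condition that removes this barrier without limiting the size or dimension of the hidden state. Suppose that at each time some hidden state separates the past from the future. Suppose also that, outside probability $\delta$, it carries at most $\log L_-$ nats about the past symbols and $\log L_+$ nats about the future symbols and the outcome. If these bounds are known and $\delta$ is $\varepsilon^2/T$ up to a logarithmic factor, then $KL_-L_+\cdot\mathrm{poly}(T/\varepsilon)$ logged rollouts, up to logarithms, determine the law of the episode to total variation $\varepsilon$. For success rates bounded away from 0 and 1, they give the ceiling of the observable and of all its compressions to accuracy $O(\varepsilon)$, together with detectors that attain these ceilings to the same accuracy. The factor $KL_-L_+$ is optimal up to $\mathrm{poly}(T/\varepsilon)$ and logarithms. If the hidden state forgets within $w$ steps, the optimal factor is $K^{2w+1}$, even though Markov likelihood scores of every order up to $T-2$ can remain at chance. Geometric mixing of the hidden state therefore gives polynomial sample complexity on any state space. Mixing of the observed symbols does not. The estimator is not computationally efficient.

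## 1 Introduction

A runtime failure detector for a robot policy reads an observable, such as the sequence of sparse-autoencoder atoms that the policy activates. When the detector performs badly, either the observable lacks the evidence or the detector misses it. The first case calls for a new observable and the second for a better detector.

Anonymous (2026) make this distinction exact by decomposing the gap between a fitted score and the Bayes ceiling. They also show that, without structural assumptions, the ceiling cannot be bounded from above until the sample is large enough to contain repeated observations. There are $K^T$ atom sequences, so they estimate the ceiling only at the first step. This leaves our question: which structure makes the ceiling of a long sequence measurable?

Two familiar answers fit poorly. One assumes that the atoms are Markov of low order, but a single hidden bit can defeat every such model. The other assumes a small number of hidden states, but the state of a robot includes a scene and the activations of a large network. Neither answer uses the fact that very little of that state may ever appear in the atoms.

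This paper shows that the cost is controlled by two amounts of information. The *hindsight* $L_-$ measures what the state knows about earlier atoms. The *foresight* $L_+$ measures what it knows about later atoms and the outcome. The laws with given hindsight and foresight, at tolerance $\delta$, can be covered by a family of log-size $KL_-L_+\,\mathrm{poly}(T/\delta)$, up to logarithms (Theorem 1). About that many rollouts therefore measure the ceiling, when $\delta$ is small relative to $1/T$ and neither outcome is rare (Theorem 2). None of the factors $K$, $L_-$, $L_+$ can be reduced by a power (Theorem 5).

A state that forgets has small hindsight and foresight, because it can be informative only about nearby atoms. This gives polynomial sample complexity under geometric mixing of the hidden state (Corollary 3). It also gives a polynomial redundancy rate for stationary hidden Markov sources on arbitrary state spaces under the same assumption (Corollary 4). We assume no density bounds, rank conditions, observability, or filter stability.

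The difficulty is to pass from one time to all times. At a single time, sampling $N$ hidden states approximates the law by a mixture of $N$ terms, with error of order $N^{-1/2}$. States sampled at consecutive times need not be connected by any transition. Moreover, a way of joining the approximations that multiplies their error by $\sqrt N$ gives nothing. We join them by an online learning step whose error is amplified only logarithmically. We then store the result as a sparse incidence table, which yields the sharp factor.

## 2 Related work

Three lines of work are closest to ours.

**Ceilings and their certification.** Antos et al. (1999) prove lower bounds for estimating the Bayes error. Anonymous (2026) give the AUROC impossibility result and the parity example from which we start. Li (2026) derives upper limits on the Bayes AUC from selectively verified labels. Our lower bound uses moment matching, as in Valiant & Valiant (2011) and Wu & Yang (2016).

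**Learning hidden Markov and low-rank laws.** Models with finitely many states have polynomial sample complexity (Abe & Warmuth, 1992). They can encode noisy parity, so efficient algorithms need further conditions (Mossel & Roch, 2005; Hsu et al., 2012). Han et al. (2024) obtain sharp prediction rates, which grow quadratically with the number of states. Sharan et al. (2018) bound the average one-step error of short windows by the past–future mutual information. Proposition 6 shows that this quantity does not control our problem. Wieck-Sosa & Shalizi (2026) treat infinite-memory processes through predictive states, under smoothness assumptions.

The closest technique is due to Liu & Moitra (2024), who learn laws of exactly low rank from conditional queries. They represent predictions on sampled futures and stop errors from compounding by projecting in relative entropy. We borrow both ideas. Our laws can have exponential rank, and our data are passive. The level-set dictionary, the online implementation of the projection, and the resulting count are, to our knowledge, new.

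**Common information and forgetting.** Hindsight and foresight are one-shot relatives of Wyner's common information. Approximation at a single time by sampled states is the soft-covering argument (Wyner, 1975; Cuff, 2013; Yu & Tan, 2022). The usual route from mixing to learning passes through forgetting of the filter, which can fail for an ergodic chain (Kaijser, 1975). We do not use it.

## 3 Preliminaries

This section fixes the observable and the class of laws. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

**Episodes and ceilings.** A rollout gives atoms $X=(X_1,\dots,X_T)\in[K]^T$, with $K\ge2$, and an outcome $Y\in\{0,1\}$. One atom may mark termination. Put $H=T+1$ and regard $Z=(X,Y)$ as a word in $[K]^H$ with law $P$. The success rate is $p=\Pr(Y=1)\in(0,1)$. AUROC counts ties as one half. A *view* is any function $\phi(X)$, such as a prefix or a coarser atom sequence. Its ceiling is

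$$A^\star_P(\phi)=\sup_s\mathrm{AUROC}_P(s\circ\phi),$$

and the success posterior given $\phi(X)$ attains it. We write $A^\star_P$ when $\phi$ is the identity.

**Hindsight and foresight.** For random variables $U,V$ on standard Borel spaces and $L\ge1$, define

$$e_L(U;V)=\sup_E\big\{P_{UV}(E)-L\,(P_U\otimes P_V)(E)\big\}.$$

This quantity is symmetric and satisfies data processing. It is at most the probability that the information density of $(U,V)$ exceeds $\log L$, and $e_1$ is the total variation distance from independence. For finite $V$,

$$e_L(U;V)=\mathbb E\sum_v\big(P(v\mid U)-LP(v)\big)_+. \tag{1}$$

**Definition 1.** Let $L_-,L_+\ge1$. A law on $[K]^H$ belongs to $\mathcal P(L_-,L_+,\delta)$ if, for each $1\le t<H$, there is a random variable $S_t$ such that $Z_{\le t}$ and $Z_{>t}$ are independent given $S_t$, and

$$e_{L_-}(S_t;Z_{\le t})\le\delta,\qquad e_{L_+}(S_t;Z_{>t})\le\delta.$$

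The variables $S_t$ are never observed, and they need not form a Markov chain. In the upper bounds we take $0<\delta\le\frac14$ and write

$$\Lambda=\log(KL_-L_+/\delta).$$

**Simulators.** A *simulator* is a chain $S_0,\dots,S_H$ on arbitrary standard Borel spaces, in which $(Z_t,S_t)$ is drawn from a kernel given $S_{t-1}$. The kernel may depend on $t$. The simulator *forgets in $w$ steps up to $(L,\beta)$* if

$$e_L(S_t;S_{t+w})\le\beta\qquad\text{for all }0\le t\le H-w.$$

For $L=1$ this is $\beta$-mixing of the state. Larger $L$ allows some information to persist. For example, suppose $S_t$ and $S_{t+w}$ are independent given a summary with $m$ values, such as the task, its phase, and a failure flag. Then the condition holds with $L=m/\beta$ (Appendix C).

## 4 Main results

We first count the laws in the class, then use the count to measure ceilings, and finally show what cannot be improved.

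### 4.1 Background: ceilings are stable in total variation

**Lemma 1 (Continuity; standard).** *Let $P,Q$ be laws of $(X,Y)$ with success rates $p,q\in(0,1)$ and $\mathrm{TV}(P,Q)\le\varepsilon$. For every score $s$,*

$$|\mathrm{AUROC}_P(s)-\mathrm{AUROC}_Q(s)|\le\frac{\varepsilon}{\max\{p(1-p),\,q(1-q)\}}.$$

It therefore suffices to learn the law of the whole episode.

### 4.2 How much must be learned

**Theorem 1 (Covering).** *There is a finite set $\mathcal Q$ of fully supported laws on $[K]^H$, depending only on $(K,H,L_-,L_+,\delta)$, such that*

$$\log|\mathcal Q|\le C\,KL_-L_+\,\frac{H\Lambda^3}{\delta^6}$$

*and every $P\in\mathcal P(L_-,L_+,\delta)$ satisfies*

$$\min_{Q\in\mathcal Q}D_{\mathrm{KL}}(P\|Q)\le CH\delta\Lambda.$$

Two features matter. The hidden state space does not appear. The tolerance $\delta$ is multiplied only by the horizon and a logarithm, so hindsight and foresight may grow polynomially in $1/\delta$ without spoiling the bound.

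The proof has three steps (Appendix A). We ignore powers of $\delta$ and logarithms in this outline.

1. At each time, the law of the future given a typical past is close to a mixture from a dictionary of $L_-L_+$ sets of futures. Each set has probability at least $1/L_+$, and an average future lies in at most $L_-$ of them.
2. After each symbol, a multiplicative-weights procedure transfers the forecast to the next dictionary. It loses almost nothing in log loss, whichever dictionary element generates the future.
3. The procedure needs only $L_+$ sampled futures. For each of them and each of the $K$ symbols, it needs to know about $L_-$ set memberships. The table thus has $KL_-L_+$ entries per step.

### 4.3 What logged rollouts can certify

**Theorem 2 (Measuring the ceiling).** *Let $P\in\mathcal P(L_-,L_+,\delta)$, with the three parameters known, and let $\alpha\in(0,1)$. From*

$$n\ge KL_-L_+\,\Lambda^2\delta^{-7}\log(2/\alpha)$$

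*independent rollouts, one can construct a law $\widehat P$ with success rate $\hat p\in(0,1)$ such that the following hold together with probability at least $1-\alpha$. Put*

$$\varepsilon=C\sqrt{H\delta\Lambda},\qquad\varepsilon'=\frac{\varepsilon}{\max\{p(1-p),\,\hat p(1-\hat p)\}}.$$

*(i) $\mathrm{TV}(P,\widehat P)\le\varepsilon$.*

*(ii) For every view $\phi$, $|A^\star_{\widehat P}(\phi)-A^\star_P(\phi)|\le\varepsilon'$.*

*(iii) For every view $\phi$, the score $\widehat P(Y=1\mid\phi(X))$ has AUROC at least $A^\star_P(\phi)-2\varepsilon'$ under $P$.*

Thus, if the class condition holds with $\delta$ of order $\varepsilon^2/(H\Lambda)$, then

$$\widetilde O\big(KL_-L_+\,H^7\varepsilon^{-14}\big)$$

rollouts suffice, where $\widetilde O$ hides logarithms. Part (ii) gives a computable confidence interval of half-width $\varepsilon/(\hat p(1-\hat p))$, and in particular an upper bound on the ceiling.

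The guarantee is simultaneous over views, so one sample measures all prefix ceilings and the loss from every compression of $X$. By Lemma 1 it also measures the best AUROC within any family of scores. One can therefore tell whether a weak detector is limited by its observable, by its family, or by its fit.

### 4.4 When the hidden state forgets

**Corollary 3 (Forgetting states).** *If a simulator forgets in $w$ steps up to $(L,\beta)$, with $0<\beta\le\frac18$, then*

$$P\in\mathcal P(LK^w/\beta,\;LK^w/\beta,\;2\beta).$$

*Theorem 2 therefore applies with $n=\widetilde O(L^2K^{2w+1}\beta^{-9})$.*

*In particular, fix $K$, $L$, $c\ge1$ and $\tau>0$, and suppose that $e_L(S_t;S_{t+w})\le ce^{-w/\tau}$ for all $t$ and $w$. Then total variation $\varepsilon\in(0,1)$ is reached, at any fixed confidence, with*

$$\widetilde O\big((H/\varepsilon^2)^{2\tau\log K+9}\big)$$

*rollouts, on any state space.*

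The factor $K^{2w+1}$ is the size of a Markov transition table of order $2w$. The atoms, however, need not resemble a Markov chain.

**Example 1 (The state forgets and the observer cannot).** Let $S_0=0$, let $S_1,\dots,S_T$ be independent fair bits, and let $S_H$ be constant. Set $X_t=S_{t-1}\oplus S_t$ and $Y=1\oplus S_T$. The state forgets completely in one step. Success is exactly even parity of $X$, so the ceiling is 1. This is the law for which Anonymous (2026, Proposition 2) show that every Markov likelihood projection of order at most $T-2$ has AUROC $\frac12$. Corollary 3 applies with $w=L=1$.

The covering also applies to one long unlabeled stream, as used by monitors that score how surprising a trajectory is.

**Corollary 4 (A single stream).** *Fix $K$, $c\ge1$ and $\tau>0$, and put $\gamma=1/(2\tau\log K+11)$. For every $n\ge2$ there is a law $Q_n$ on $[K]^n$ with the following property. For every stationary simulator with $e_1(S_0;S_w)\le ce^{-w/\tau}$ for all $w$, the law $P_n$ of $Z_{1:n}$ satisfies*

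$$\tfrac1nD_{\mathrm{KL}}(P_n\|Q_n)\le C_{K,c,\tau}\,n^{-\gamma}\log n.$$

A single code thus achieves a polynomial redundancy rate for all such sources, whatever their state spaces.

### 4.5 What cannot be improved

**Theorem 5 (Matching lower bound).** *Let $2\le b\le K$ and $a,d\ge0$ be integers, and put $T=a+d+1$ and $m=Kb^{a+d}$. Let $k\ge3$ be odd, with $m\ge Ck^4$. There is a family of simulators, with success rates in $[\frac14,\frac34]$ and laws in*

$$\mathcal P(3b^a,\,4b^d,\,0),$$

*on which estimating $A^\star_P$ to within $1/(20k^2)$, with probability at least $\frac34$, requires more than $m^{1-1/k}$ rollouts. If $a=d=w\ge1$, these simulators forget in $w$ steps up to $(4,0)$.*

With $b=2$, the number $m$ is within a constant factor of $KL_-L_+$ for any $L_-\ge3$ and $L_+\ge4$. With $b=K$ and $a=d=w$, it equals $K^{2w+1}$. A fixed large $k$ rules out any smaller power of $m$ at constant accuracy. Taking $k$ just above $\log m$ shows that $\Omega(m)$ rollouts are needed at accuracy of order $1/\log^2m$. In that regime Theorem 2 uses $m\,\mathrm{polylog}(m)$.

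Finally, the assumption cannot be moved from the state to the atoms.

**Proposition 6 (Mixing of the atoms is not enough).** *For $K=4$ and every $T$, there is a family of laws with these properties:*

*(i) any $H-1$ symbols of $Z$ are independent, and $I(Z_{\le t};Z_{>t})\le\log2$ for all $t$;*

*(ii) one choice of separating states has foresight 2, and another has hindsight 2, both at tolerance 0;*

*(iii) any upper bound on the ceiling, computed from $n$ rollouts and valid with probability $1-\alpha$ throughout the family, is at least 1 with probability at least $1-\alpha-n^2/2^{T+1}$ on a member whose ceiling is $\frac12$.*

So independence at all lags above one does not suffice, and neither does one bit of predictive information. A bound on hindsight alone or foresight alone does not suffice either.

## 5 Discussion, Limitations, and Conclusion

A ceiling can be measured from logs when the hidden state shares little information with the past and future of the observable. The results suggest three practices:

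1. State a bound on hindsight and foresight with any upper limit on a ceiling obtained this way (Theorem 2).
2. Justify that bound from the dynamics of the state, since fast decorrelation of the atoms does not imply it (Proposition 6).
3. Do not infer that evidence is absent because Markov scores of increasing order fail, even in a system that forgets quickly (Example 1).

**Limitations.** The observable has a finite alphabet, so continuous features must first be quantized. The powers of $H$ and $1/\varepsilon$ are large, and we do not claim they are optimal. The bounds say nothing useful about audits with a few hundred rollouts and $K=1024$. The estimator searches an exponentially large family. Since the class contains noisy parities (Mossel & Roch, 2005), an efficient algorithm for the whole class is not expected. We report no experiments and have not verified Definition 1 for any deployed policy.

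## AI use statement

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## References

N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9, 1992.

Anonymous. When does an observable lose failure evidence? Exact ranking losses for runtime detection in vision–language–action policies. Under review, 2026.

A. Antos, L. Devroye, and L. Györfi. Lower bounds for Bayes error estimation. *IEEE Trans. PAMI*, 21(7), 1999.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59(11), 2013.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

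Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 78(5), 2012.

T. Kaijser. A limit theorem for partially observed Markov chains. *Annals of Probability*, 3(4), 1975.

P. Li. Certifying remaining AUC with selective verification. arXiv:2612.01729, 2026.

A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

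M. Wieck-Sosa and C. R. Shalizi. Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524, 2026.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62(6), 2016.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21(2), 1975.

L. Yu and V. Y. F. Tan. Common information, noise stability, and their extensions. arXiv:2211.01788, 2022.

## A Proof of Theorem 1

Fix $P\in\mathcal P(L_-,L_+,\delta)$. We construct a short table from which a fixed decoder, knowing only the parameters, produces a law $Q$ close to $P$. Set

$$\rho=\frac{\delta}{L_+},\quad N=\Big\lceil\frac{L_-L_+}{\delta^2}\Big\rceil,\quad J=N+1,\quad R=\Big\lceil\frac{\log J}{\delta^2}\Big\rceil,\quad B=\log\frac K{\delta\rho}.$$

Then $3<B\le2\Lambda$ and $\log J\le2\Lambda$.

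Let $\mu_t$ be the law of $Z_{>t}$, with $\mu_H$ the unit mass on the empty word. We write a future as $xz$, where $x$ is its first symbol. For $0\le t<H$, define

$$G_t=\{xz:\ \mu_t(xz)>0,\ \ \mu_t(xz)\ge\delta\mu_{t+1}(z)/K\}.$$

Summing over $x$ and $z$ gives $\mu_t(G_t^c)\le\delta$.

### A.1 A dictionary with small overlap

**Lemma 2.** *For each $1\le t<H$ there is a nonempty list of at most $J$ sets $E_{t,j}\subseteq G_t$ such that*

$$\mu_t(E_{t,j})\ge\rho,\qquad\sum_j\mu_t(E_{t,j})\le\frac{4L_-}{\delta^2},\qquad\mathbb E\,d_t(Z_{\le t})\le10\delta.$$

*Here $d_t(u)$ is the total variation distance from $P(\cdot\mid u)$ to the convex hull of the laws $\nu_{t,j}=\mu_t(\cdot\mid E_{t,j})$.*

*Proof.* Let $\pi$ be the law of the past and write $S=S_t$. On the supports of $\pi$ and $\mu_t$, put

$$a_s(u)=\frac{P(u\mid s)}{\pi(u)},\qquad b_s(f)=\frac{P(f\mid s)}{\mu_t(f)},\qquad r(u,f)=\frac{P(uf)}{\pi(u)\mu_t(f)}.$$

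Conditional independence gives $r(u,f)=\mathbb E[a_S(u)b_S(f)]$.

Draw $\theta$ uniformly from $[0,L_+]$, independently of $S$. Let $E=\{f\in G_t:b_S(f)>\theta\}$ if this set has $\mu_t$-mass at least $\rho$, and let $E=\emptyset$ otherwise. Define

$$h(u,f)=L_+\min\{a_S(u),L_-\}\,\mathbf 1\{f\in E\}.$$

Since $\mathbb E_\theta[L_+\mathbf 1\{b>\theta\}]=\min\{b,L_+\}$, we have $\mathbb Eh\le r$. Under $\pi\otimes\mu_t$, the function $r$ has mass one, and passing to $\mathbb Eh$ removes mass in three ways:

- The two truncations remove at most $2\delta$, by (1).
- Restricting to $G_t$ removes at most $\mu_t(G_t^c)\le\delta$.
- Discarding a small set removes at most $L_+\rho=\delta$.

Hence $\|r-\mathbb Eh\|_1\le4\delta$, with the norm taken in $L^1(\pi\otimes\mu_t)$.

Let $\hat h$ be the average of $N$ independent copies of $h$. Since $0\le h\le L_-L_+$, its pointwise variance is at most $L_-L_+r/N\le\delta^2r$. Cauchy–Schwarz gives $\mathbb E\|\hat h-\mathbb Eh\|_1\le\delta$, and so $\mathbb E\|\hat h-r\|_1\le5\delta$.

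Take as dictionary the nonempty sampled sets together with $G_t$. For each $u$, the measure $\xi_u=\hat h(u,\cdot)\mu_t$ is a nonnegative combination of the dictionary laws. Normalizing it shows that $d_t(u)\le\sum_f|P(f\mid u)-\xi_u(f)|$. This also holds if $\xi_u=0$, since the right side is then 1. The expectation of $\mathbb E_\pi d_t$ over dictionaries is therefore at most $5\delta$.

Also $\mathbb E\mu_t(E)\le1/L_+$, so the expected total mass of the dictionary is at most $1+N/L_+\le2L_-/\delta^2$. Divide each of these two nonnegative quantities by its bound and add them. The sum has mean at most 2, so some dictionary meets both bounds up to a factor 2. ∎

Fix these dictionaries. At $t=0$ use the single set $G_0$, which also meets the two mass bounds.

### A.2 Forecasts

For a probability vector $v$ on dictionary $t$, put $\nu_{t,v}=\sum_jv_j\nu_{t,j}$ and

$$q_{t,v}(xz)=(1-\delta)\,\nu_{t,v}(xz)+\frac\delta K\,\mu_{t+1}(z).$$

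This is a law on futures, and it is affine in $v$. Its first-symbol marginal $q_{t,v}[x]$ is at least $\delta/K$.

We have $\nu_{t,v}\le\mu_t/\rho$ and $\mu_t(xz)\le\mu_{t+1}(z)$. These give

$$\frac\delta K\le\frac{q_{t,v}(xz)}{\mu_{t+1}(z)}\le\frac1\rho\qquad\text{when }\mu_{t+1}(z)>0.$$

They also give $q_{t,v}/\mu_t\ge\delta/K$ on the support of $\mu_t$. On $G_t$ we have $q_{t,v}/\mu_t\le(1-\delta)/\rho+1\le1/\rho$.

For $t\le H-2$, a symbol $x$, and weights $v$ and $\omega$, consider

$$g_\omega(z)=\log\frac{q_{t+1,\omega}(z)}{q_{t,v}(xz)}.$$

The preceding bounds, applied at times $t$ and $t+1$, show that

$$g_\omega\ge-B\ \text{ on }\operatorname{supp}\mu_{t+1},\qquad g_\omega\le B\ \text{ on }G_{t+1}. \tag{2}$$

### A.3 The table

For each $0\le t\le H-2$ and each round $k\le R$, independently, draw i.i.d. *probes* from $\mu_{t+1}$ until every set $E_{t+1,j}$ has been hit. Let $z^k_j$ be the first probe that lies in $E_{t+1,j}$. Its law is exactly $\nu_{t+1,j}$. Different sets share probes, as in min-wise hashing (Broder, 1997).

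More than $i$ probes are needed with probability at most $Je^{-\rho i}$. The expected number in one round is therefore at most

$$1+\frac{1+\log J}{\rho}\le\frac{C\Lambda L_+}{\delta}. \tag{3}$$

The table does not store the probes or the sets. For each probe $z=x'z'$, in order, it stores:

- the indices $j$ with $z\in E_{t+1,j}$;
- the pairs $(x,i)$ with $xz\in E_{t,i}$;
- the ratio $\mu_t(xz)/\mu_{t+1}(z)$, for each $x$ with $xz\in G_t$;
- the ratio $\mu_{t+1}(z)/\mu_{t+2}(z')$, if $z\in G_{t+1}$.

For each set in each dictionary, it also stores $\mu_t(E_{t,j})$ and the $K$ numbers $q_{t,v}[x]$ with $v$ the unit mass at $j$. All stored reals lie in $[e^{-B},1]$. We round each to an integer power of $e^{-\delta}$, which changes it by a factor of at most $e^\delta$. Every entry, including delimiters, then takes $O(\Lambda)$ bits.

For $z\sim\mu_{t+1}$, the first list has expected length at most $4L_-/\delta^2$. Since $E_{t,i}\subseteq G_t$, the second has expected length

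$$\sum_i\sum_{xz\in E_{t,i}}\mu_{t+1}(z)\le\frac K\delta\sum_i\mu_t(E_{t,i})\le\frac{4KL_-}{\delta^3}.$$

There are at most $K+1$ ratios. By Wald's identity and (3), the expected length of the table in bits is at most

$$C\Lambda\Big(HR\cdot\frac{\Lambda L_+}\delta\cdot\frac{KL_-}{\delta^3}+HJK\Big)\le\ell:=C\,KL_-L_+\frac{H\Lambda^3}{\delta^6}. \tag{4}$$

The table identifies each $z^k_j$ among the probes. For a probe $z=x'z'\in G_{t+1}$,

$$\frac{q_{t+1,\omega}(z)}{\mu_{t+1}(z)}=(1-\delta)\sum_{j:\,z\in E_{t+1,j}}\frac{\omega_j}{\mu_{t+1}(E_{t+1,j})}+\frac\delta K\,\frac{\mu_{t+2}(z')}{\mu_{t+1}(z)},$$

$$\frac{q_{t,v}(xz)}{\mu_{t+1}(z)}=(1-\delta)\frac{\mu_t(xz)}{\mu_{t+1}(z)}\sum_{i:\,xz\in E_{t,i}}\frac{v_i}{\mu_t(E_{t,i})}+\frac\delta K.$$

All terms are nonnegative. The rounded entries therefore determine $g_\omega(z^k_j)$ to within $3\delta$, for all $v$, $\omega$ and $x$.

### A.4 The decoder

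The decoder holds a weight vector $v$, starting with the only possible one at $t=0$. At time $t$ it defines $Q(x\mid u)$ by evaluating $q_{t,v}[x]$ from the rounded entries and normalizing over $x$. Thus

$$Q(x\mid u)\ge e^{-2\delta}q_{t,v}[x]>0. \tag{5}$$

After reading $x$, if $t\le H-2$, it runs $R$ rounds of multiplicative weights on dictionary $t+1$. It starts from the uniform vector $\omega^1$. In round $k$, the loss $\lambda^k_j$ of element $j$ is the table's approximation to $g_{\omega^k}(z^k_j)$. The update is

$$\omega^{k+1}_j\propto\omega^k_j\exp(-\kappa\lambda^k_j),\qquad\kappa=\frac1{4B}\sqrt{\frac{8\log J}{R}}.$$

The new weight vector is $v'=R^{-1}\sum_{k\le R}\omega^k$. The law $Q$ depends only on the table and the parameters.

By (2), the losses lie in $[-2B,2B]$. We use the standard regret bound, which holds for every such loss sequence (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For each $j$,

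$$\frac1R\sum_k\lambda^k_j\ \ge\ \frac1R\sum_k\langle\omega^k,\lambda^k\rangle-4B\sqrt{\frac{\log J}{2R}}\ \ge\ \frac1R\sum_k\langle\omega^k,\lambda^k\rangle-3B\delta. \tag{6}$$

### A.5 Errors add

Fix a prefix $ux$ of length $t+1\le H-1$ with positive probability. Condition on the probes used before this update, which fixes the incoming vector $v$. For a law $\nu$, write $\nu(g)=\sum_z\nu(z)g(z)$.

The vector $\omega^k$ depends only on earlier rounds. Given those rounds, $g_{\omega^k}(z^k_j)$ therefore has mean $\nu_{t+1,j}(g_{\omega^k})$. For any $\omega$, the log-sum inequality gives

$$\nu_{t+1,\omega}(g_\omega)\ \ge\ \log(1-\delta)+\sum_z\nu_{t+1,\omega}(z)\log\frac{\nu_{t+1,\omega}(z)}{q_{t,v}(xz)}\ \ge\ -2\delta-\log q_{t,v}[x].$$

Concavity of the logarithm gives $g_{v'}\ge R^{-1}\sum_kg_{\omega^k}$ pointwise. Take expectations in (6), allowing $3\delta$ for rounding on each side. Since $8\delta\le3B\delta$, we obtain, for every $j$,

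$$\mathbb E\,\nu_{t+1,j}(g_{v'})\ge-\log q_{t,v}[x]-6B\delta. \tag{7}$$

Let $\nu^*$ be a dictionary mixture nearest to $P(\cdot\mid ux)$. It does not depend on the probes, so (7) holds for $\nu^*$ as well. It is supported on $G_{t+1}$, where $g_{v'}=\min\{g_{v'},B\}$. By (2), this minimum lies in $[-B,B]$ on the support of $\mu_{t+1}$. Hence

$$\sum_zP(z\mid ux)\,g_{v'}(z)\ \ge\ \nu^*(g_{v'})-2B\,d_{t+1}(ux). \tag{8}$$

Now draw $Z\sim P$ independently of the table, and let $v_t$ be the decoder's weights after $Z_{\le t}$. Define

$$\Phi_t=\mathbb E[-\log q_{t,v_t}(Z_{>t})],\qquad c_t=\mathbb E\big[-\log q_{t,v_t}[Z_{t+1}]\big].$$

Equations (7) and (8), together with Lemma 2, give

$$\Phi_t-\Phi_{t+1}\ge c_t-26B\delta\qquad(t\le H-2).$$

Also $\Phi_{H-1}=c_{H-1}$. The initial forecast is at least $(1-\delta)P$ on $G_0$ and at least $\delta P/K$ elsewhere. Writing $\mathrm{Ent}$ for Shannon entropy,

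$$\Phi_0\le\mathrm{Ent}(P)+2\delta+\delta\log(K/\delta)\le\mathrm{Ent}(P)+2B\delta.$$

Summing over $t$ and using (5) yields

$$\mathbb E\,D_{\mathrm{KL}}(P\|Q)\le\sum_tc_t+2H\delta-\mathrm{Ent}(P)\le30HB\delta.$$

Divergence and table length are both nonnegative. As in Lemma 2, some table has length at most $2\ell$ and divergence at most $60HB\delta$. Let $\mathcal Q$ consist of the laws decoded from all tables of length at most $2\ell$ that arise from members of the class. Then $|\mathcal Q|\le2^{2\ell+1}$, and (4) completes the proof. ∎

## B Proofs of Lemma 1 and Theorem 2

**Lemma 1.** Let $E$ be an event with $P(E)\ge Q(E)>0$. Then

$$\sum_{z\in E}\Big(\frac{P(z)}{P(E)}-\frac{Q(z)}{Q(E)}\Big)_+\le\frac1{P(E)}\sum_z\big(P(z)-Q(z)\big)_+\le\frac\varepsilon{P(E)}.$$

By symmetry, the two success laws are within $\varepsilon/\max\{p,q\}$ in total variation, and the two failure laws are within $\varepsilon/\max\{1-p,1-q\}$. AUROC is the mean of a $[0,1]$-valued function under the product of the success and failure laws. It therefore changes by at most the sum of these two bounds. That sum is at most both $\varepsilon/(p(1-p))$ and $\varepsilon/(q(1-q))$. ∎

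**Theorem 2.** We use the minimum-distance estimator (Devroye & Lugosi, 2001, Theorem 6.3). It returns $\widehat Q\in\mathcal Q$ with

$$\mathrm{TV}(P,\widehat Q)\le3\min_{Q\in\mathcal Q}\mathrm{TV}(P,Q)+2\Delta,$$

where $\Delta$ is the largest error of an empirical frequency over the sets $\{z:Q(z)>Q'(z)\}$, with $Q,Q'\in\mathcal Q$. By Hoeffding's inequality, with probability at least $1-\alpha$,

$$\Delta^2\le\frac{\log(2|\mathcal Q|^2/\alpha)}{2n}\le CH\delta\Lambda.$$

Theorem 1 and Pinsker's inequality bound the other term by $C\sqrt{H\delta\Lambda}$.

Obtain $\widehat P$ from $\widehat Q$ by reading every last symbol other than success as failure. This does not increase the distance to $P$, and full support gives $\hat p\in(0,1)$. This proves (i). Lemma 1 holds for all scores at once, so taking suprema gives (ii). The score in (iii) attains $A^\star_{\widehat P}(\phi)$ under $\widehat P$, and Lemma 1 with (ii) gives the claim. ∎

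## C Proofs of Corollaries 3 and 4

**Lemma 3.** *If $V$ is finite, $W$ takes at most $m$ values, and $0<\beta\le1$, then*

$$e_{Lm/\beta}\big(U;(V,W)\big)\le e_L(U;V)+\beta.$$

*Proof.* The pairs $(v,w)$ with $P(v,w)<\beta P(v)/m$ have total probability at most $\beta$, so they contribute at most $\beta$ to (1). All other pairs satisfy $(Lm/\beta)P(v,w)\ge LP(v)$. For each $u$ and $v$,

$$\sum_w\big(P(v,w\mid u)-LP(v)\big)_+\le\big(P(v\mid u)-LP(v)\big)_+.$$

Sum over $v$ and average over $u$. ∎

Taking $V$ constant gives $e_{m/\beta}(U;W)\le\beta$. With data processing, this proves the claim about persistent summaries in Section 3.

**Corollary 3.** The state $S_t$ separates the past from the future. Both $Z_{\le t-w}\to S_{t-w}\to S_t$ and $S_t\to S_{t+w}\to Z_{>t+w}$ are Markov chains. Data processing gives

$$e_L(S_t;Z_{\le t-w})\le\beta,\qquad e_L(S_t;Z_{>t+w})\le\beta.$$

These bounds are trivial when the word in question is empty. Apply Lemma 3 on each side, with $W$ the at most $w$ remaining symbols. This proves the class membership.

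Under geometric forgetting, take $\beta=\beta_0\varepsilon^2/(H\log(2H/\varepsilon))$ and $w=\lceil\tau\log(c/\beta)\rceil$. Then $K^w\le K(c/\beta)^{\tau\log K}$ and $\Lambda=O(\log(1/\beta))$. For small enough $\beta_0=\beta_0(K,L,c,\tau)$, the error in Theorem 2 is at most $\varepsilon$. The sample size is $\widetilde O(\beta^{-2\tau\log K-9})$. ∎

**Corollary 4.** In this proof constants may depend on $(K,c,\tau)$. For bounded $n$ the uniform law suffices, so assume $n$ is large. Take

$$H=\lceil n^\gamma\rceil,\qquad\beta=1/H,\qquad w=\lceil\tau\log(cH)\rceil.$$

Corollary 3 and Theorem 1 give a family $\mathcal Q$ with

$$\log|\mathcal Q|\le CH^{2\tau\log K+9}\log^3H\le Cn^{1-\gamma}.$$

It contains some $Q$ with $D_{\mathrm{KL}}(P_H\|Q)\le C\log H$.

Define $Q_n$ as follows. Choose one member of $\mathcal Q$ uniformly, draw $\lfloor n/H\rfloor$ independent blocks from it, and fill the remaining positions uniformly. By stationarity,

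$$\mathbb E[-\log Q_n(Z_{1:n})]\le\log|\mathcal Q|+\frac nH\big(\mathrm{Ent}(P_H)+C\log H\big)+H\log K.$$

Extend the process to negative times, and let $h$ be its entropy rate. Then $\mathrm{Ent}(P_n)\ge nh$, and

$$\mathrm{Ent}(P_H)-Hh=I(Z_{\le0};Z_{1:H})\le w\log K+I(S_0;Z_{w+1:H}).$$

Fano's inequality under a maximal coupling shows that two laws on at most $K^H$ points differ in entropy by at most $\mathrm{TV}\cdot H\log K+\log2$. Since $e_1(S_0;Z_{w+1:H})\le\beta$, the last mutual information is at most $\log(2K)$. Thus $\mathrm{Ent}(P_H)-Hh\le C\log H$. Subtracting $\mathrm{Ent}(P_n)$ gives $D_{\mathrm{KL}}(P_n\|Q_n)\le Cn^{1-\gamma}\log n$. ∎

## D Proofs of Theorem 5 and Proposition 6

**Theorem 5.** Let $X$ be uniform on $[b]^a\times[K]\times[b]^d$, a set of $m$ points. Given $X=x$, let $Y$ be Bernoulli with mean $\eta_x\in[\frac14,\frac34]$.

*The simulator.* For $t\le a$, take $S_t=X_{1:t}$. At step $a+1$, draw all remaining atoms and the outcome. From then on take $S_t=Z_{>t}$, emitting one stored symbol per step.

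At every $t$, the likelihood ratio between the joint law of past and future and the product of their marginals is at most $\frac{3/4}{1/4}=3$. For $t\le a$, the hindsight is therefore at most $b^a$ and the foresight at most 3. For $t>a$, the hindsight is at most 3 and the foresight at most $4b^d$.

Suppose $a=d=w\ge1$. For $t\le w$, the states $S_t$ and $S_{t+w}$ are functions of $Z_{\le t}$ and $Z_{>t}$ respectively. For $t>w$, the state $S_{t+w}$ is either $Y$ or empty. In both cases $e_4(S_t;S_{t+w})=0$.

*Two priors.* Draw $\eta_x=\frac12+\frac14\cos\Theta_x$ independently over $x$. Under the first prior, $\Theta_x$ is uniform on the circle. Under the second, it is uniform on the multiples of $2\pi/k$. Trigonometric polynomials of degree below $k$ have the same mean under both laws, so the first $k-1$ moments of $\eta_x$ agree.

The two distributions of the data therefore coincide unless some $x$ is sampled at least $k$ times. For $n\le m^{1-1/k}$, their total variation distance is at most

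$$\binom nk m^{1-k}\le\frac1{k!}\le\frac16. \tag{9}$$

*Their ceilings.* Ordering the points by $\eta_x$ gives

$$A^\star_P=\frac12+\frac{m^{-2}\sum_{x,x'}|\eta_x-\eta_{x'}|}{4p(1-p)},\qquad p=\frac1m\sum_x\eta_x.$$

Changing one $\eta_x$ changes either average by $O(1/m)$. By bounded differences, under either prior and with probability at least $0.99$, the ceiling is within $C/\sqrt m$ of $\frac12+\mathbb E|\eta-\eta'|$. Here $\eta,\eta'$ are independent draws from that prior. For $m\ge Ck^4$, this error is at most $1/(40k^2)$.

To compute the two limits, use

$$|\cos\Theta-\cos\Theta'|=2\,\Big|\sin\frac{\Theta+\Theta'}2\Big|\,\Big|\sin\frac{\Theta-\Theta'}2\Big|.$$

Modulo $2\pi$, the sum and the difference are independent and uniform on the circle under the first prior. Under the second they are independent and uniform on the $k$ angles, because $k$ is odd. Put $y=\pi/(2k)$. Since $\sum_{i<k}\sin(\pi i/k)=\cot y$, the two values of $\mathbb E|\eta-\eta'|$ are

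$$\frac2{\pi^2}\qquad\text{and}\qquad\frac2{\pi^2}(y\cot y)^2.$$

As $0\le y\cot y\le1-y^2/3$, they differ by at least $1/(6k^2)$.

An estimator with the stated guarantee would be within $1/(20k^2)+1/(40k^2)<1/(12k^2)$ of the correct limit with probability at least $0.74$ under each prior. The two data distributions would then be at total variation distance at least $0.48$, contradicting (9). ∎

**Proposition 6.** Let $X_t=(U_t,V_t)$, where all these bits are independent and fair. For each function $F:\{0,1\}^T\to\{0,1\}$, include the law with

$$Y=F(U_1,\dots,U_T)\oplus V_1\oplus\dots\oplus V_T.$$

Also include the null law, under which $Y$ is an independent fair bit. The ceiling is 1 for every $F$ and $\frac12$ for the null law.

Deleting any one symbol leaves the others independent and uniform on their ranges. The likelihood ratio between the joint law of past and future and the product of their marginals is at most 2. This proves (i). The choices $S_t=Z_{\le t}$ and $S_t=Z_{>t}$ then prove (ii).

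Draw $F$ uniformly. If no two rollouts share the vector $(U_1,\dots,U_T)$, their outcomes are independent fair bits given the atoms, exactly as under the null law. Such a repetition has probability at most $n^2/2^{T+1}$. A valid upper bound is at least 1 with probability at least $1-\alpha$ under every $F$, and hence under their mixture. Transferring this event to the null law proves (iii). ∎
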